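# The minimal number of control nodes for mesh-independent controllability of Turing's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial discretization turns Turing's model into a network of $N$ agents. Rank tests tell from how many nodes its linearization is controllable, but they ignore the cost of control. We ask how many inputs can steer the network exactly to its homogeneous state in time $T$, at a total supply rate bounded independently of $N$. On a rectangle $\Omega$ with diffusion coefficients $\nu_1,\nu_2$, the critical number for the linearized model is
$$k_*\sim\frac{|\Omega|}{2\pi T}\Big(\frac1{\nu_1}+\frac1{\nu_2}\Big)\log N .$$
With $\theta k_*$ inputs of any shape and $\theta<1$, the cost is at least $\exp(N^{1-\theta-o(1)})$. For nondegenerate kinetics and almost every rectangle, this exponent is attained, and the cost can be kept bounded when $\theta>1$. The inputs can be single nodes if the grid sizes satisfy a divisibility condition. Under hypotheses of the same kind, the nonlinear model is locally controllable to its homogeneous state, with mesh-independent radius and cost, from $O(\log N)$ nodes in the plane and $O(N^{1-2/d})$ nodes in dimension $d\ge3$. Both orders are optimal. The lower bounds follow from an inequality valid for every stable linear system.

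## 1 Introduction

The reaction–diffusion model of Turing (1952) is a basic explanation of pattern formation in developing organisms. Li et al. (2023) asked whether its patterns can be governed by interventions at a few places. Because the model is nonlinear and infinite-dimensional, they linearized it and sampled it on a grid. They found the exact minimal number of control nodes for the resulting Laplacian network. On an unweighted $m\times n$ grid with $\gcd(m,n)\ge4$ it is $\gcd(m,n)-1$, and for coprime $m,n$ it is at most two.

This number can jump when one row is added to the mesh, so it does not tell how much actuation the underlying model needs. For that purpose the inputs must remain bounded under refinement, and the nonlinear terms must be restored. These two requirements are the subject of this paper.

Much work on minimal controllability concerns rank conditions (Notarstefano and Parlangeli, 2013; Olshevsky, 2014); see the survey of Ballotta et al. (2026). Pasqualetti et al. (2014) and Olshevsky (2016) showed that few inputs lead to a very large control energy. Their bounds concern reaching the least favorable unit vector from the origin, a task that diffusion opposes. Steering to the origin is a different problem (Lindmark and Altafini, 2018). It is the relevant one for parabolic equations, since it is equivalent to reaching every free trajectory of the linear model.

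For the discretized heat equation, exact controllability to zero with a mesh-independent cost is known on an interval (López and Zuazua, 1998) and from a whole side of a square (Zuazua, 2006). For more general control regions, discrete Carleman and spectral estimates give bounded controls with a small terminal error (Boyer et al., 2010; Bourroux et al., 2026; Lü and Wang, 2026). In dimension at least two, these results actuate all nodes of a side or an open set. On the other hand, finitely many fixed actuators cannot null-control the planar heat equation, because the reciprocals of its eigenvalues have a divergent sum (see Avdonin and Ivanov, 1995). To our knowledge, the number of inputs needed between these extremes has not been determined.

We show that the governing quantity is $\operatorname{tr}L^+$, the sum of the reciprocal nonzero eigenvalues of the Laplacian $L$. It equals the Kirchhoff index divided by $N$, and it also measures the coherence of a noisy consensus network (Bamieh et al., 2012). Put $k_*=2(\nu_1^{-1}+\nu_2^{-1})\operatorname{tr}L^+/T$. There are three contributions.

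1. We prove an inequality between the number of inputs, the control time, the cost and the spectrum of any stable linear system. For the linearized Turing's model on any box, $\theta k_*$ inputs with $\theta<1$ force a cost exponential in a power of $N$.
2. For the linearized model in the plane, the constant in $k_*$ is sharp, and we find the exact exponent of the cost below the threshold. This holds for almost every rectangle under three explicit inequalities on the kinetics. Inputs with fixed profiles work on all grid sizes. Single-node inputs work under a divisibility condition, which can be met by adding $O(\log N)$ rows and columns.
3. For the nonlinear model in every dimension $d\ge2$, the minimal number of nodes for mesh-independent local controllability to the homogeneous state has order $\operatorname{tr}L^+$. Here too we assume nondegenerate kinetics, almost every box, and a divisibility condition. If both species are actuated, the same order suffices for initial states of any fixed amplitude.

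The upper bounds use the moment method of Fattorini and Russell (1971) and multipliers in the manner of Ingham (1934). Lower bounds through entire functions appear in Coron and Guerrero (2005), and determinants are used for vector exponentials in Avdonin and Ivanov (1995). The nonlinear argument combines the frequency iteration of Lebeau and Robbiano (1995) with a quadratic iteration as in Alabau-Boussouira et al. (2022).

Section 2 sets up the problem, and Section 3 proves the lower bounds. Section 4 constructs the controls for the linearized model. Section 5 treats the nonlinear model.

## 2 Preliminaries and problem formulation

### 2.1 Preliminaries

Let $d\ge2$ and $\Omega=\prod_{i=1}^d[0,\ell_i]$. Divide the $i$th side into $n_i$ cells and put $N=n_1\cdots n_d$. The grid Laplacian is the Kronecker sum
$$L=(n_1/\ell_1)^2L_{\mathcal P}(n_1)\oplus\cdots\oplus(n_d/\ell_d)^2L_{\mathcal P}(n_d),$$
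where $L_{\mathcal P}(n)$ is the Laplacian of the path on $n$ nodes.

A *refinement* is a sequence of grids with $N\to\infty$ and bounded ratios $n_i/n_j$. All asymptotic statements refer to a refinement. Positive constants $c,C$ may depend on the model and on the bound for these ratios, but not on the grid.

We write $\langle v,w\rangle$ for the average of the products $v_xw_x$. The Euclidean and maximum norms are $|v|$ and $\|v\|_\infty$, and $\|v\|_1=N^{-1}\sum_x|v_x|$.

The matrix $n^2L_{\mathcal P}(n)$ has eigenvalues and eigenvectors
$$\omega_n(a)=4n^2\sin^2\frac{a\pi}{2n},\qquad \phi_a(x)=\cos\frac{a(2x-1)\pi}{2n},\qquad 0\le a<n .$$
They satisfy
$$4a^2\le\omega_n(a)\le\pi^2a^2,\quad |\omega_n(a)-\pi^2a^2|\le \frac{Ca^4}{n^2},\quad |\omega_n(a)-\omega_n(a')|\ge4(a-a')^2. \tag{1}$$
For the last bound, take $a>a'$ and write the difference as $4n^2\sin\frac{(a-a')\pi}{2n}\sin\frac{(a+a')\pi}{2n}$. Both sines are at least $(a-a')/n$.

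Thus $L$ has eigenvalues $\lambda_\alpha=\sum_i\ell_i^{-2}\omega_{n_i}(\alpha_i)$ and eigenvectors $\phi_\alpha=\bigotimes_i\phi_{\alpha_i}$. We call $\alpha$ a *mode* and put $|\alpha|=1+\max_i\alpha_i$.

By (1), $\lambda_{\max}\asymp N^{2/d}$, and $O(x^{d/2})$ eigenvalues lie below $x$ when $x\ge1$. For $d=2$, counting lattice points in a quarter ellipse shows that this number is asymptotic to $|\Omega|x/(4\pi)$ when $x\to\infty$ and $x/N\to0$. Summation by parts gives
$$\operatorname{tr}L^+=\sum_{\alpha\ne0}\frac1{\lambda_\alpha}\ \begin{cases}\sim \dfrac{|\Omega|}{4\pi}\log N,&d=2,\\[2mm] \asymp N^{1-2/d},&d\ge3.\end{cases} \tag{2}$$

### 2.2 Problem formulation

We measure concentrations from a homogeneous equilibrium. The controlled Turing's model is
$$\begin{cases}\dot z_1=-\nu_1Lz_1+f(z_1,z_2)+v_1,\\ \dot z_2=-\nu_2Lz_2+g(z_1,z_2)+v_2,\end{cases}\qquad \begin{bmatrix}v_1\\v_2\end{bmatrix}=Bu. \tag{3}$$
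Here $z_i\in\mathbf R^N$, $\nu_i>0$ and $B\in\mathbf R^{2N\times k}$. The functions $f,g$ act at each node, are $C^2$ near the origin, and vanish there.

Let $J$ be the Jacobian of $(f,g)$ at the origin, and let $D=\operatorname{diag}(\nu_1,\nu_2)$. The linearized model is
$$\dot z=Az+Bu,\qquad A=J\otimes I-D\otimes L. \tag{4}$$
Control *from a set of nodes* means that $v_2=0$ and $v_1$ is an arbitrary vector supported on that set.

Fix $T>0$. The *cost* of (4) is
$$K=\sup_{\|z(0)\|_\infty\le1}\ \inf\Big\{\sup_{0\le t\le T}\|Bu(t)\|_1:\ z(T)=0\Big\}.$$
It measures the total rate at which material is supplied or removed, per unit volume. This normalization keeps a point source of fixed strength bounded under refinement.

We call (4) *uniformly controllable* if $K$ is bounded for large $N$. We call (3) *uniformly locally controllable* if there are $\delta_*,K_*>0$ with the following property. For large $N$, every state with $\|z(0)\|_\infty\le\delta_*$ can be steered to $z(T)=0$ with $\sup_t\|Bu(t)\|_1\le K_*\|z(0)\|_\infty$.

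We seek the least number of inputs for these properties. It will be compared with
$$k_*=\frac2T\Big(\frac1{\nu_1}+\frac1{\nu_2}\Big)\operatorname{tr}L^+ .$$
Only the upper bounds need the following assumption, which excludes an algebraic set of measure zero.

**Assumption 1.** $J_{21}\ne0$, and
$$(J_{11}-J_{22})^2+4J_{12}J_{21}\ne0,\qquad \nu_1\nu_2(J_{11}-J_{22})^2+(\nu_1+\nu_2)^2J_{12}J_{21}\ne0 .$$

**Example 1.** Take $d=2$, $T=1$, $\nu_1=0.01$, $\nu_2=0.2$ and $J=\begin{bmatrix}1&-1\\3&-2\end{bmatrix}$. These activator–inhibitor kinetics satisfy Assumption 1. On a square with $n\times n$ cells, controllability requires at least $n-1$ nodes (Li et al., 2023). On almost every rectangle, Lemma 1 below and the PBH test show that one corner node suffices for large $N$, but Theorem 2 shows that the cost is then at least $\exp(N^{1-o(1)})$. The threshold for bounded cost is $k_*\sim\frac{105}{2\pi}|\Omega|\log N$.

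We finish with a normalization. The eigenvalues of $-A$ are the eigenvalues $\mu_{\alpha,1},\mu_{\alpha,2}$ of the matrices $\lambda_\alpha D-J$. Replacing $z$ by $e^{-s_0t}z$ replaces $J$ by $J-s_0I$. This preserves Assumption 1 and changes linear estimates on bounded time intervals only by constant factors. In linear arguments we may therefore assume, using the quadratic formula to label the eigenvalues, that
$$J+J^T\le-2I,\qquad |\mu_{\alpha,i}-\nu_i\lambda_\alpha|\le C,\qquad \operatorname{Re}\mu_{\alpha,i}\ge\max\{2,|\operatorname{Im}\mu_{\alpha,i}|\}. \tag{5}$$
In particular, $|\mu_{\alpha,i}|\asymp|\alpha|^2$ and $\|A^{-1}\|\le1$.

## 3 A lower bound on the number of inputs

We first consider a general linear system. No structure is imposed on its input matrix.

**Theorem 1.** *Let $A$ be a real Hurwitz matrix with eigenvalues $-\mu_j$, listed with algebraic multiplicity. Let $B$ have rank at most $k$. Suppose that every initial state of $\dot z=Az+Bu$ can be steered to zero at time $T$ with $\sup_t|Bu(t)|\le K_2|z(0)|$. Then for every $R>0$,*
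$$\log\big(2+2RT\|A^{-1}\|K_2\big)\ge\frac R\pi\Big(\frac{2S(R)}k-T\Big),\qquad S(R)=\sum_j\frac{\operatorname{Re}\mu_j}{(|\mu_j|+R)^2}. \tag{6}$$

**Proof.** We may assume that $B$ has $k$ orthonormal columns. Steer each column of $A^{-1}B$ to zero. Collect the controls in a $k\times k$ matrix $U(t)$ and the states in a matrix $Z(t)$. Put $\widehat U(s)=\int_0^Te^{st}U(t)\,dt$, and define $\widehat Z$ likewise. Integration by parts gives
$$-(sI+A)\widehat Z=A^{-1}B+B\widehat U .$$
Hence the entire matrix functions $Y=s\widehat Z+A^{-1}B$ and $V=I-s\widehat U$ satisfy
$$(sI+A)Y=BV,\qquad V(0)=I.$$

The pair $(A,B)$ is controllable. Choose $G$ such that $A+BG$ has no eigenvalue in common with $A$. From $(sI+A+BG)Y=B(V+GY)$ we obtain
$$V=\big(I-G(sI+A+BG)^{-1}B\big)(V+GY).$$
Taking determinants,
$$\det V=\frac{\det(sI+A)}{\det(sI+A+BG)}\det(V+GY).$$
Thus $\det V$ vanishes at every $\mu_j$, with at least its algebraic multiplicity.

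Let $a=T\|A^{-1}\|K_2$. Hadamard's inequality gives
$$|\det V(s)|\le(1+a|s|)^ke^{kT\max(\operatorname{Re}s,0)}. \tag{7}$$
On the right half-plane, $e^{-kTs}(2+2as)^{-k}\det V(s)$ is therefore bounded by one. Its modulus is then at most that of the Blaschke product $\prod_j(s-\mu_j)/(s+\bar\mu_j)$. For $|s|=R$ and $\operatorname{Re}s\ge0$,
$$\log\Big|\frac{s-\mu_j}{s+\bar\mu_j}\Big|=\frac12\log\Big(1-\frac{4\operatorname{Re}s\operatorname{Re}\mu_j}{|s+\bar\mu_j|^2}\Big)\le-\frac{2\operatorname{Re}s\operatorname{Re}\mu_j}{(|\mu_j|+R)^2}.$$
Using (7) on the left half of the circle, we get for all $|s|=R$
$$\log|\det V(s)|\le k\log(2+2aR)+(kT-2S(R))\max(\operatorname{Re}s,0).$$
The mean of the left side over the circle is at least $\log|\det V(0)|=0$. The mean of $\max(\operatorname{Re}s,0)$ is $R/\pi$. This proves (6). ∎

**Remark 1.** For any connected undirected graph, Theorem 1 applies to $-L$ on the orthogonal complement of the constants. It bounds the cost of reaching exact consensus with $k$ leaders, and $S(R)$ increases to $\operatorname{tr}L^+$ as $R\downarrow0$.

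We now return to Turing's model.

**Theorem 2.** *Let $\Omega$ and $J$ be arbitrary, and let $0<\theta<1$. Let $0<\kappa<1-\theta$ if $d=2$, and $0<\kappa<2/d$ if $d\ge3$. For large $N$, every input matrix with $k\le\theta k_*$ columns has $K\ge\exp(N^\kappa)$.*

**Proof.** Choose $\kappa'>\kappa$ in the same admissible range, and put $R=N^{\kappa'}$. By (5), uniformly for $\lambda_\alpha\ge R\log N$,
$$\frac{\operatorname{Re}\mu_{\alpha,i}}{(|\mu_{\alpha,i}|+R)^2}=\frac{1+o(1)}{\nu_i\lambda_\alpha}.$$
By the counts preceding (2), these modes contribute a fraction $\vartheta+o(1)$ of $\operatorname{tr}L^+$. Here $\vartheta=1-\kappa'$ if $d=2$, and $\vartheta=1$ if $d\ge3$. Hence $2S(R)\ge(\vartheta-o(1))Tk_*$.

Since $\vartheta>\theta$, the right side of (6) is at least $cN^{\kappa'}$. If $K$ is finite, comparison of norms allows $K_2=2NK$ in Theorem 1. The claim follows. ∎

## 4 Uniform controllability of the linearized Turing's model

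We choose inputs that split the spectrum into thin parts, each driven by one scalar signal. We then solve a moment problem for each part.

### 4.1 Separation of the eigenvalues

**Lemma 1.** *Under Assumption 1, almost every $(\ell_1,\dots,\ell_d)$ has the following property. For every refinement there are $c,\sigma>0$ such that, for large $N$, the $2N$ eigenvalues of $-A$ satisfy*
$$|\mu_j-\mu_l|\ge c|\mu_j|^{-\sigma}\qquad(j\ne l). \tag{8}$$

**Proof.** The discriminant of $\chi_\lambda(\mu)=\det(\lambda D-J-\mu I)$ is
$$\Delta(\lambda)=((\nu_1-\nu_2)\lambda-J_{11}+J_{22})^2+4J_{12}J_{21}.$$
Put $h=\nu_1\nu_2(\lambda+\lambda')-\nu_1J_{22}-\nu_2J_{11}$. Then
$$\chi_{\lambda'}(\mu)-\chi_\lambda(\mu)=(\lambda-\lambda')\big((\nu_1+\nu_2)\mu-h\big).$$
So the resultant of $\chi_\lambda$ and $\chi_{\lambda'}$ is $(\lambda-\lambda')^2Q(\lambda,\lambda')$, where
$$Q(\lambda,\lambda')=\det\big((\nu_1+\nu_2)(\lambda D-J)-hI\big).$$
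The last two conditions in Assumption 1 say that $\Delta(0)\ne0$ and $Q(0,0)\ne0$.

Let $\gamma=(\ell_i^{-2})_i$ range over a compact cube in $(0,\infty)^d$. For $\alpha\ne\beta$, put $m=|\alpha|+|\beta|$, and let $P$ be any of
$$\lambda_\alpha-\lambda_\beta,\qquad Q(\lambda_\alpha,\lambda_\beta),\qquad\Delta(\lambda_\alpha).$$
Each is a polynomial in $\gamma$ of degree at most two with a coefficient bounded away from zero. For the first this follows from (1), and for the others we use the constant term. The Remez inequality (Brudnyi and Ganzburg, 1973) implies, for such polynomials, that $\{|P|<\varepsilon\}$ has measure at most $C\sqrt\varepsilon$ in the cube. The same holds for the polynomials $P_\infty$ obtained by replacing $\omega_n(a)$ with $\pi^2a^2$.

The Borel–Cantelli lemma gives two conclusions for almost every $\gamma$:

- $|P_\infty|\ge cm^{-4d-2}$ for all $\alpha\neq\beta$, since $\sum_{\alpha,\beta}m^{-2d-1}<\infty$;
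- $|P|\ge N^{-8}$ for all $\alpha\neq\beta$ on all but finitely many grids, since $\sum_{n_1,\dots,n_d}N^2N^{-4}<\infty$.

By (1), $|P-P_\infty|\le Cm^6N^{-2/d}$. Fix a sufficiently small $\varepsilon_0>0$. Use the first conclusion when $m\le N^{\varepsilon_0}$ and the second otherwise. This gives $|P|\ge cm^{-C}$ in all cases.

The discriminant and the resultant are products of eigenvalue differences, each of modulus at most $Cm^2$. So each difference is at least $cm^{-C'}$. Finally, $m^2\le C|\mu_j|$ whenever the two eigenvalues under consideration differ by at most one. For two eigenvalues of the same mode, take $\beta$ with $|\beta|\le2$. ∎

From now on we impose Assumption 1 and fix a box with the property in Lemma 1.

### 4.2 Choice of the control nodes

Consider first a path with $n$ nodes and an integer $1\le r<n$. Its modes fall into the classes
$$\mathcal C_p=\{a:\ 0\le a<n,\ a\equiv\pm p\pmod{2r}\},\qquad 0\le p\le r.$$
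If $n/r$ is an odd integer, then $x_j=((2j-1)n/r+1)/2$ is a node for $1\le j\le r$, and $\phi_a(x_j)=\cos\frac{a(2j-1)\pi}{2r}$. With $e_x$ denoting a coordinate vector, put
$$\beta_p=\frac nr\sum_{j=1}^r\phi_p(x_j)e_{x_j}\quad(p<r),\qquad \beta_r=\frac nre_1,\qquad\beta_*=ne_1 .$$

For $a\in\mathcal C_p$, the restrictions of $\phi_a$ and $\phi_p$ to the nodes $x_j$ agree up to a sign. They vanish if $p=r$. Orthogonality on the path with $r$ nodes therefore gives, for $p<r$,
$$|\langle\beta_p,\phi_a\rangle|\ge\tfrac12\quad(a\in\mathcal C_p),\qquad\langle\beta_p,\phi_a\rangle=0\quad(a\notin\mathcal C_p).$$
Moreover, $\langle\beta_*,\phi_a\rangle=\cos\frac{a\pi}{2n}\ge1-\frac an\ge\frac1{1+a}$. Since $a\ge r$ on $\mathcal C_r$, it follows that $\langle\beta_r,\phi_a\rangle\ge(1+a)^{-2}$ there.

Each of the following schemes partitions the modes of the grid into *channels*. Each channel has a *level* and an input vector $b_p$. We take $v_1=\sum_pu_pb_p$ and $v_2=0$.

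**Scheme I** (any $d$; every $n_i/r$ is an odd integer). The channel $\mathcal C_{p_1}\times\cdots\times\mathcal C_{p_d}$ has input $\beta_{p_1}\otimes\cdots\otimes\beta_{p_d}$ and level $\#\{i:p_i=r\}$. At most $(r+1)^d$ nodes are used.

**Scheme II** ($d=2$; $n_1/r$ and $n_2/r'$ are odd integers, where $r'=\lceil\sqrt r\,\rceil$). Primes refer to the second direction, with $r'$ in place of $r$.

- For $p<r$, the channel $\{\alpha_1\in\mathcal C_p\}$ has input $\beta_p\otimes\beta'_*$ and level $0$.
- The channel $\mathcal C_r\times\mathcal C'_{p'}$ has input $\beta_r\otimes\beta'_{p'}$. Its level is $1$ if $p'<r'$, and $2$ if $p'=r'$.

At most $r+r'+1$ nodes are used, all in the first row or column.

**Scheme III** ($d=2$; no divisibility condition). For $0\le p\le r$, the channel $\{\alpha_1\in\mathcal C_p\}$ has level $0$ and input $\big(\sum_{a\in\mathcal C_p}(1+a)^{-2}\phi_a\big)\otimes\beta'_*$. These $r+1$ inputs are profiles on one side of the rectangle.

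The one-dimensional formulas give the following properties in all three schemes.

- **(P1)** $\|b_p\|_1\le2$, and $|\langle b_p,\phi_\alpha\rangle|\ge c|\alpha|^{-2d}$ for $\alpha$ in channel $p$.
- **(P2)** $\langle b_p,\phi_\alpha\rangle=0$ for $\alpha$ in any other channel of the same or a higher level.

Each channel is a product whose $i$th factor lies in two arithmetic progressions of difference $2r_i$. Here $r_i$ is $r$ or $r'$, or $1$ for an unrestricted factor. We call $q=r_1\cdots r_d$ the *index* of the channel and put
$$W(R)=\frac{R^{d/2}}q+R^{2/3}.$$
The eigenvalues of a channel are the $\mu_{\alpha,i}$ belonging to its modes. The constants in the next two lemmas do not depend on $r$.

**Lemma 2.** *For $R\ge2$, a channel has at most $CW(R)$ eigenvalues of modulus at most $R$. If $\mu_j$ is one of them, the product over the others satisfies*
$$\prod_{l\ne j}\frac{2R}{|\mu_l-\mu_j|}\le e^{CW(R)}.$$

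**Proof.** These modes have $|\alpha|\le C\sqrt R$, so there are at most $C\prod_i(1+\sqrt R/r_i)$ of them.

Fix $\alpha_1,\dots,\alpha_{d-1}$ and the branch $i$. By (1) and (5), the condition $|\mu_{\alpha,i}-\mu_j|\le\delta$ confines $\alpha_d$ to an interval of length $C\sqrt{1+\delta}$. Hence the number $m(\delta)$ of indices $l\ne j$ with $|\mu_l-\mu_j|\le\delta$ satisfies
$$m(\delta)\le C\Big(1+\frac{\sqrt\delta}{r_d}\Big)\prod_{i<d}\Big(1+\frac{\sqrt R}{r_i}\Big).$$
By (8), $m(\delta)=0$ for $\delta<cR^{-\sigma}$. The logarithm of the product in the lemma is therefore
$$\int_0^{2R}\frac{m(\delta)}\delta\,d\delta\le C\Big(\log R+\frac{\sqrt R}{r_d}\Big)\prod_{i<d}\Big(1+\frac{\sqrt R}{r_i}\Big).$$
For $d=2$ the right side is $O(R/q+\sqrt R\log R)$. In Scheme I it is $O(R^{d/2}/q+\log^dR)$. Both bounds are $O(W(R))$, and they also bound the number of eigenvalues. ∎

Functions $\xi_j$ on $[0,\tau]$ are called *biorthogonal* to a list $(\mu_l)$ if $\int_0^\tau e^{\mu_lt}\xi_j(t)\,dt=\delta_{jl}$. Write
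$$\hat z_\alpha=(\langle z_1,\phi_\alpha\rangle,\langle z_2,\phi_\alpha\rangle)^T,\qquad[z]=\max_\alpha|\hat z_\alpha|\le\sqrt2\,\|z\|_\infty.$$

**Lemma 3.** *Let $\mathcal I$ be a set of modes. Assign a time to each level, with sum at most $\max(T,1)$. Suppose that each channel has a biorthogonal family, in the time assigned to its level, for its eigenvalues with $\alpha\in\mathcal I$. Summing over all channels, put*
$$E=1+\sum_j|\mu_j|^{d+1}\|\xi_j\|_\infty .$$
*Then there is a control with $\sum_p|u_p(t)|\le CE^{d+1}[z(0)]$ such that $\hat z_\alpha=0$ for all $\alpha\in\mathcal I$ at the end of the total time.*

**Proof.** The modal equations are
$$\dot{\hat z}_\alpha=(J-\lambda_\alpha D)\hat z_\alpha+\langle v_1,\phi_\alpha\rangle(1,0)^T.$$
By (5),
$$[z(t)]\le[z(0)]+\int_0^t\|v_1(s)\|_1\,ds. \tag{9}$$
An eigenvalue $\mu_j$ of $\lambda_\alpha D-J$ has the left eigenvector $\psi_j=(1,(\nu_1\lambda_\alpha-J_{11}-\mu_j)/J_{21})$, with $|\psi_j|\le C|\mu_j|$. The two such vectors of one mode are independent by (8).

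Treat the levels in decreasing order, using only the inputs of the current level. By (P2), each channel of this level sees only its own input. Restart the clock, let $\alpha(j)$ be the mode of $\mu_j$, and use in channel $p$ the control
$$u_p=-\sum_j\frac{\psi_j\hat z_{\alpha(j)}(0)}{\langle b_p,\phi_{\alpha(j)}\rangle}\,\xi_j .$$
Variation of constants shows that it annihilates the modes of this channel in $\mathcal I$. Its real part does the same. By (P2), later stages do not disturb these modes.

By (P1), $\sum_p|u_p|$ is at most $CE$ times the value of $[z]$ at the start of the stage. By (9), the stage multiplies $[z]$ by at most $CE$. There are at most $d+1$ stages. ∎

We shall use one construction of biorthogonal families twice. Given widths $h_l>0$ with sum $H\le\tau/2$, put
$$M(s)=\prod_l\frac{\sinh(h_ls)}{h_ls},\qquad P_j(s)=\prod_{l\ne j}\Big(1-\frac s{\mu_l}\Big).$$
The function $M$ is the Laplace transform of a probability measure on $[-H,H]$. Each of its factors has modulus at most one on the imaginary axis. Also $|M(\mu_j)|\ge1$, because $\sinh s/s=\prod_{m\ge1}(1+s^2/(\pi m)^2)$ and $\operatorname{Re}\mu_j^2\ge0$.

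The function $e^{\tau(s-\mu_j)/2}P_j(s)M(s)/(P_j(\mu_j)M(\mu_j))$ takes the value $\delta_{jl}$ at $\mu_l$. It is the transform of a distribution $\xi_j$ supported in $[0,\tau]$. By Fourier inversion, these are biorthogonal functions with
$$\|\xi_j\|_\infty\le\frac{e^{-\tau\operatorname{Re}\mu_j/2}}{2\pi|P_j(\mu_j)|}\int_{\mathbf R}|P_j(iy)M(iy)|\,dy, \tag{10}$$
provided that the integral is finite.

### 4.3 The threshold on planar grids

In this subsection $d=2$ and $\rho=|\Omega|(\nu_1^{-1}+\nu_2^{-1})/(4\pi)$. Thus $k_*\sim2\rho\log N/T$. To obtain the sharp constant we need the precise decay of $M$.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there is $\Lambda_\varepsilon$ with the following property. Take the widths $\eta/l$ for $l_1<l\le l_2$, where $\eta>0$ and $l_1$ is a positive integer. Then $H\le\eta\log(l_2/l_1)$, and*
$$\log|M(iy)|\le-(1-\varepsilon)\frac\pi2\eta|y|\qquad\text{if }\ \Lambda_\varepsilon l_1\le\eta|y|\le l_2/\Lambda_\varepsilon .$$

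**Proof.** The bound on $H$ is the integral bound for a harmonic sum.

Let $F(x)=\log|x\sin(1/x)|\le0$. The classical integral $\int_0^\infty t^{-2}\log|\sin t/t|\,dt=-\pi/2$ gives $\int_0^\infty F=-\pi/2$. Choose a continuous $\widetilde F$, compactly supported in $(0,\infty)$, with $F\le\widetilde F\le0$ and $\int\widetilde F<-(1-\varepsilon)\pi/2$. Then
$$\log|M(iy)|\le\sum_{l_1<l\le l_2}\widetilde F\Big(\frac l{\eta|y|}\Big).$$
For large $\Lambda_\varepsilon$, this sum divided by $\eta|y|$ is a Riemann sum of mesh at most $1/\Lambda_\varepsilon$ covering the support of $\widetilde F$. ∎

**Proposition 1.** *Fix $\kappa\in[0,1)$ and $\delta,\tau>0$. Let $q\asymp\log N$, and suppose that*
$$\tau\ge\frac{2(1-\kappa)\rho\log N}q+\delta .$$
*For large $N$, every channel of index at least $q$ has a family on $[0,\tau]$, biorthogonal to all its eigenvalues, with*
$$\|\xi_j\|_\infty\le\exp\big(CN^\kappa-\delta|\mu_j|/4\big).$$

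**Proof.** Put $\eta_0=\rho/q$, so that $\eta_0\log N\asymp1$. Let $\varepsilon\in(0,1/4)$ be small. Until $\varepsilon$ is fixed at the end, constants depend on it only when this is indicated.

*Step 1: counting.* Let $\mathcal N(x)$ count the eigenvalues of the channel with modulus at most $x$. For large $N$,
$$\begin{aligned}\mathcal N(x)&\le C\eta_0\min(x,N)+C\sqrt x&&(x>0),\\ \mathcal N(x)&\le(1+\varepsilon)\eta_0x+C\sqrt x&&(x\le N^{1-\varepsilon}).\end{aligned} \tag{11}$$
The first bound follows from the count at the start of the proof of Lemma 2 and from $|\mu_l|\le CN$.

For the second, (1) and (5) place the modes of branch $i$ in a quarter ellipse of area $(1+\varepsilon)|\Omega|(x+C)/(4\pi\nu_i)$. The channel lies in four cosets of $2r_1\mathbf Z\times2r_2\mathbf Z$. In each coset, assign to a point the lattice cell on its lower left. This cell has area at least $4q$. It lies in the quarter ellipse, except for $O(\sqrt x)$ points on two lines. This proves (11).

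*Step 2: the numerator in (10).* The imaginary parts of the $\mu_l$ are bounded. With $Y=|y|+C$,
$$\log|P_j(iy)|\le\frac12\sum_l\log\Big(1+\frac{Y^2}{|\mu_l|^2}\Big)=\int_0^\infty\frac{\mathcal N(x)Y^2}{x(x^2+Y^2)}\,dx .$$
By (11) and $\deg P_j\le2N$, we get for large $N$
$$\log|P_j(iy)|\le C+C\sqrt{|y|}+\begin{cases}(1+2\varepsilon)\frac\pi2\eta_0|y|,&|y|\le N^{1-2\varepsilon},\\ C_1\eta_0|y|,&N^{1-2\varepsilon}\le|y|\le N^{1+\varepsilon},\\ 2|y|^{1/(1+\varepsilon)}\log(1+|y|),&|y|\ge N^{1+\varepsilon}.\end{cases}$$

Form $M$ from three lists of widths.

1. Take $(1+4\varepsilon)\eta_0/l$ for $\lceil N^\kappa\rceil<l\le N$. By Lemma 4, these cancel the linear term in the first range, unless that term is at most $C_\varepsilon N^\kappa$.
2. Take $C_1\eta_0/l$ for $\lceil N^{1-3\varepsilon}\rceil<l\le N^{1+2\varepsilon}$. By Lemma 4, these cancel the linear term in the second range.
3. Take $c_\varepsilon l^{-1-\varepsilon/2}$ for all $l\ge1$, with sum $\varepsilon$. Each factor with $h_l|y|\ge2$ has modulus at most $1/2$. Their product is thus at most $C_\varepsilon\exp(-c'_\varepsilon|y|^{1/(1+\varepsilon/2)})$, which absorbs all remaining terms.

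Consequently,
$$\int_{\mathbf R}|P_j(iy)M(iy)|\,dy\le e^{C_\varepsilon N^\kappa},\qquad H\le(1-\kappa)\eta_0\log N+C\varepsilon . \tag{12}$$
For small $\varepsilon$ we have $H\le\tau/2$, as required.

*Step 3: the denominator.* Put $R=|\mu_j|/\varepsilon$. By Lemma 2, the factors of $P_j(\mu_j)$ with $|\mu_l|\le R$ have product at least $e^{-CW(R)}$ in modulus. Since $q\to\infty$, we have $CW(R)\le\varepsilon|\mu_j|+C_\varepsilon$ for large $N$.

Every other factor satisfies $\log|1-\mu_j/\mu_l|\ge-(1+2\varepsilon)|\mu_j|/|\mu_l|$. By (11),
$$\sum_{|\mu_l|>R}\frac1{|\mu_l|}\le\int_R^\infty\frac{\mathcal N(x)}{x^2}\,dx\le\eta_0\log_+\frac N{|\mu_j|}+C\sqrt\varepsilon .$$
Since $x\log_+(N/x)\le(1-\kappa)x\log N+N^\kappa$, it follows that
$$-\log|P_j(\mu_j)|\le\big((1-\kappa)\eta_0\log N+C\sqrt\varepsilon\big)|\mu_j|+C_\varepsilon N^\kappa. \tag{13}$$

Insert (12), (13) and $\operatorname{Re}\mu_j\ge|\mu_j|-C$ into (10). This gives
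$$\log\|\xi_j\|_\infty\le C_\varepsilon N^\kappa-(\delta/2-C\sqrt\varepsilon)|\mu_j|.$$
Fix $\varepsilon$ small enough that also $C\sqrt\varepsilon\le\delta/4$. ∎

We can now determine the threshold and the cost below it.

**Theorem 3.** *Let $d=2$ and let Assumption 1 hold. For almost every rectangle, the following is true for every $T>0$. Along a refinement, let $r/k_*\to\theta\in(0,\infty)$. Use Scheme III, or use Scheme II if its divisibility conditions hold. The number of inputs, or of control nodes, is $(\theta+o(1))k_*$.*

1. *If $\theta>1$, then (4) is uniformly controllable.*
2. *If $\theta<1$, then $K=\exp(N^{1-\theta+o(1)})$. No choice of $(\theta+o(1))k_*$ inputs gives a smaller exponent.*

**Proof.** Take $\kappa=0$ if $\theta>1$, and any $\kappa\in(1-\theta,1)$ if $\theta<1$. Define $\delta>0$ by $6\delta=T-(1-\kappa)T/\theta$. Note that $2\rho\log N/r\to T/\theta$.

For level $0$, apply Proposition 1 with $q=r$ and $\tau=T-4\delta$. For levels $1$ and $2$, apply it with $\tau=2\delta$ and $q=\Lambda r$, where $\Lambda$ is a large constant. This is allowed because these channels have index $rr'$ and $r'\to\infty$.

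The total time is at most $T$. Lemma 3 applies with $\mathcal I$ the set of all modes, and
$$E\le1+e^{CN^\kappa}\sum_j|\mu_j|^3e^{-\delta|\mu_j|/4}\le e^{C'N^\kappa}.$$
Hence $K\le\exp(C''N^\kappa)$. This proves the first statement. Letting $\kappa\downarrow1-\theta$ gives the upper bound in the second, and Theorem 2 gives the lower bound. ∎

**Remark 2.** Theorem 3 also concerns the creation of patterns. Let $z^*$ be a fixed combination of finitely many modes. Then $\|e^{-TA}z^*\|_\infty$ is bounded under refinement. A control taking $z(0)-e^{-TA}z^*$ to zero takes $z(0)$ to $z^*$. For $\theta>1$, the linearized model therefore produces $z^*$ exactly at bounded cost.

## 5 Uniform controllability of the nonlinear Turing's model

With $O(k_*)$ inputs, Theorem 2 rules out a mesh-independent cost on arbitrarily short time intervals. We therefore cannot correct nonlinear errors by repeatedly applying the exact controls of Section 4. Instead we control a growing set of modes at each step.

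Throughout this section $d\ge2$ and $T\le1$. We use Scheme I with $q=r^d\ge\operatorname{tr}L^+$. Constants do not depend on $r$ or $T$ unless this is stated. We first show that the point sources do not create large peaks.

**Lemma 5.** *For $0\le t\le1$, solutions of (4) satisfy*
$$\|z(t)\|_\infty\le C\Big(\|z(0)\|_\infty+\sup_{s\le t}\sum_p|u_p(s)|\Big).$$

**Proof.** Entrywise, $|b_p|\le\bar b:=\bigotimes_i(\beta_0+\beta_r)$. In each direction, $|\langle\beta_0+\beta_r,\phi_a\rangle|\le\mathbf 1_{2r\mid a}+1/r$. Expanding in eigenvectors and using (1), we obtain
$$\|e^{-\nu_1sL}\bar b\|_\infty\le C\Big(1+\frac{\min(s^{-1/2},N^{1/d})}r\Big)^d .$$
By (2), its integral over $[0,1]$ is at most $C(1+\operatorname{tr}L^+/q)\le C'$. The matrices $e^{-sL}$ are entrywise nonnegative contractions in the maximum norm. Duhamel's formula and Gronwall's inequality finish the proof. ∎

For $w\ge W(2)$, define
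$$R_w=\min\{W^{-1}(w),\lambda_{\max}\},\qquad\tau_w=\frac{W(R_w)^2}{wR_w}.$$

**Proposition 2.** *There are $C_2,C_3>0$ such that the following holds for large $N$. If $w\ge W(2)$ and $C_3\tau_w\le1$, then every initial state of (4) admits a control on $[0,C_3\tau_w]$ with*
$$\|z(t)\|_\infty+\sum_p|u_p(t)|\le e^{C_2w}\|z(0)\|_\infty,\qquad\|z(C_3\tau_w)\|_\infty\le e^{-4C_2w}\|z(0)\|_\infty .$$

**Proof.** Write $R=R_w$, so that $2\le R\le w^{3/2}$ and $W(R)\le w$. Let $\mathcal I=\{\alpha:\lambda_\alpha\le R\}$. A channel has $m\le CW(R)$ eigenvalues belonging to $\mathcal I$, each of modulus at most $CR$.

In (10) take $\tau=\tau_w$ and $m+1$ equal widths $h=\tau_w/(2m+2)$. Then $1/(hR)\le Cw/W(R)$. Pair $m-1$ factors of $M$ with the factors of $P_j$, using
$$|\mu_l-iy|\,\Big|\frac{\sin hy}{hy}\Big|\le CR+\frac1h .$$
The product of the remaining two factors has integral $\pi/h$. By Lemma 2,
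$$\|\xi_j\|_\infty\le\frac1h\Big(1+\frac{Cw}{W(R)}\Big)^{CW(R)}e^{CW(R)}\le e^{C'w}.$$
Thus $E\le e^{Cw}$ in Lemma 3, and the modes in $\mathcal I$ are annihilated in time $(d+1)\tau_w$. Use zero input afterwards. Lemma 5 gives the first estimate up to time one, and this fixes $C_2$.

If $R=\lambda_{\max}$, the state is now zero. Otherwise $R\tau_w=w$. Put $\nu=\min(\nu_1,\nu_2)$. After a further time $\Lambda\tau_w$, with $\Lambda\ge1$, free decay gives
$$\|z\|_\infty\le Ce^{C_2w}\|z(0)\|_\infty\sum_{\lambda_\alpha>R}e^{-\nu\lambda_\alpha\Lambda w/R}\le CR^{d/2}e^{(C_2-\nu\Lambda/2)w}\|z(0)\|_\infty .$$
Take $\Lambda$ large and put $C_3=d+1+\Lambda$. ∎

We now give the result for the nonlinear model.

**Theorem 4.** *Let $d\ge2$ and $0<T\le1$.*

1. *For any box and any kinetics, uniform local controllability of (3) requires $\liminf k/k_*\ge1$.*
2. *Under Assumption 1, for almost every box, there is $C_*$ independent of $T$ with the following property. If every $n_i/r$ is an odd integer and $r^d\ge C_*\operatorname{tr}L^+/T$, then (3) is uniformly locally controllable from the at most $(r+1)^d$ nodes of Scheme I.*

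**Proof.** *Necessity.* Fix a large grid and a state with $\|z^0\|_\infty\le1$. For small $\varepsilon$, steer $\varepsilon z^0$ to zero by an input $v^\varepsilon$ with $\sup_t\|v^\varepsilon\|_1\le K_*\varepsilon$. On this fixed grid the trajectory is $O(\varepsilon)$. After division by $\varepsilon$, it solves (4) up to an error $O(\varepsilon)$.

A weak-$*$ limit of $v^\varepsilon/\varepsilon$ therefore steers (4) from $z^0$ to zero. Hence $K\le K_*$, and Theorem 2 applies.

*Sufficiency.* Let $R_0\ge2$ be a large constant depending on $T$, and put $w_j=(3/2)^jW(R_0)$. Take $N$ so large that $\lambda_{\max}\ge R_0$.

As long as $w_j\le W(\lambda_{\max})$, the numbers $R_{w_j}$ grow by a factor of at least $(3/2)^{2/d}$ at each step, and
$$\tau_{w_j}=R_{w_j}^{d/2-1}/q+R_{w_j}^{-1/3}.$$
The later times form a geometric sequence with ratio $2/3$ and first term at most $W(\lambda_{\max})/\lambda_{\max}$. By (2),
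$$\sum_{j\ge0}C_3\tau_{w_j}\le C\Big(\frac{\operatorname{tr}L^+}q+R_0^{-1/3}\Big). \tag{14}$$
This is at most $T$ if $C_*$ and $R_0$ are large.

At step $j$, apply to (3) the control of Proposition 2 for $w_j$ and the current state. Let $\delta_j$ be the maximum norm of that state, and put $a_j=C_2w_j$. The linear trajectory is bounded by $e^{a_j}\delta_j$.

For $t\le1$, the matrices $e^{tA}$ are bounded in the maximum norm, uniformly in $N$. The nonlinear remainder is $O(\|z\|_\infty^2)$. If $e^{a_j}\delta_j$ is below a fixed small constant, Duhamel's formula and a continuity argument show that the nonlinear trajectory exists throughout the step. It stays within $Ce^{2a_j}\delta_j^2$ of the linear one.

Suppose that $\delta_j\le e^{-6a_j}$. Since $a_j\ge C_2R_0^{2/3}$ is large,
$$\delta_{j+1}\le e^{-4a_j}\delta_j+Ce^{2a_j}\delta_j^2\le e^{-3a_j}\delta_j\le e^{-6a_{j+1}} .$$
The construction therefore continues indefinitely if $\delta_0\le e^{-6a_0}$.

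The numbers $e^{a_j}\delta_j$ decrease to zero. Hence $\|Bu\|_1\le2e^{a_0}\delta_0$ throughout, and the state reaches zero at the total time in (14). Use zero input afterwards. Finally, $a_0\le C_2(R_0^{d/2}+R_0^{2/3})$, so the radius and the cost do not depend on $N$ or $r$. ∎

**Remark 3.** Given a refinement, take $r^d$ to be a sufficiently large constant times $\operatorname{tr}L^+/T$, up to rounding. Increasing each $n_i$ by less than $2r$ makes it an odd multiple of $r$ and changes $N$ by a factor $1+o(1)$. On these grids, under the hypotheses of Theorem 4(2), the minimal number of control nodes has order $\log N/T$ for $d=2$ and $N^{1-2/d}/T$ for $d\ge3$.

If both species are actuated, the initial state need not be small. In particular, a fully developed pattern can be erased exactly.

**Corollary 1.** *Let $f,g\in C^2(\mathbf R^2)$, and let the kinetics, the box and the divisibility condition be as in Theorem 4(2). Allow inputs to both species at the nodes of Scheme I. For every $M_0>0$ and $T\in(0,1]$ there is $C_4$ with the following property. If $r^d\ge C_4\operatorname{tr}L^+$ and $N$ is large, every state with $\|z(0)\|_\infty\le M_0$ can be steered to zero at time $T$ with $\sup_t\|Bu\|_1\le C_4\|z(0)\|_\infty$.*

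**Proof.** We use a corrector in the manner of Cioranescu and Murat (1997). The vector $b=\bigotimes_i\beta_0$ is nonnegative and has mean one. Let $\chi$ be the mean-zero solution of $L\chi=\mathbf 1-b$. Then
$$\|\chi\|_\infty\le2^d\sum_{0\ne\alpha\in2r\mathbf Z^d}\frac1{\lambda_\alpha}\le\frac{C\operatorname{tr}L^+}q .$$
Given $\Gamma>0$, take $C_4$ so large that the entries of $\zeta=\mathbf 1+\Gamma\chi$ lie in $[1/2,3/2]$. Apply the entrywise feedback $v_i=-\nu_i\Gamma bz_i/\zeta$.

Let $\Lambda$ be a Lipschitz constant of $(f,g)$, in the maximum norm, on the ball of radius $4M_0$. Put $y=\max_{i,x}|z_i(x)|/\zeta(x)$. We have $L\zeta+\Gamma b=\Gamma\mathbf 1$. Evaluating (3) at a point where the maximum is attained therefore gives, for almost every $t$,
$$\dot y\le\Big(\Lambda-\tfrac23\Gamma\min(\nu_1,\nu_2)\Big)y .$$
For large $\Gamma$, the state stays in the ball of radius $3M_0$. By time $T/2$ it enters the neighborhood that Theorem 4(2) provides for time $T/2$. The cost of this stage is at most $C\Gamma\|z(0)\|_\infty$. Theorem 4(2) completes the transfer. ∎

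## 6 Concluding remarks

Rank conditions for a discretized Turing's model depend on eigenvalue multiplicities. Once the cost must stay bounded under refinement, the sum of the reciprocal eigenvalues imposes a second constraint, and on almost every box it is the decisive one. Under the stated hypotheses we obtained the exact threshold for the planar linearized model and the optimal order for the nonlinear model in every dimension $d\ge2$.

Several questions remain open. We have not found the sharp constant for $d\ge3$ or for the nonlinear model, and our single-node constructions need a divisibility condition. The upper bounds rely on (8), which we have not proved for unweighted grids with coprime sides. Exact mesh-independent steering of the nonlinear model to a nonconstant stationary pattern also needs another method, since the linearization at such a pattern does not split into the channels used here.
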